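\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Dimension-free smoothed complexity certifications\\
for the last iterate of the inexact dual gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that strongly convex programs can be solved with a smoothed number of first order steps that is logarithmic in the accuracy and independent of the dimension. Take any smooth strongly convex program with $n$ variables, box constraints, $O(n)$ smooth convex inequalities, bounded data and a Slater margin. Add Gaussian noise of small relative size $\tau$ to its linear data. With probability $1-e^{-\Omega(n)}$, the primal last iterate of the inexact dual gradient method is then $\epsilon$-optimal after $e^{O(1/\tau^2)}\log(1/\epsilon)$ gradient evaluations, for all $\epsilon$ at once. For quadratic programs and fixed $\tau$, the work per digit of accuracy is linear in the size of the dense input. The factor $e^{\Theta(1/\tau^2)}$ cannot be avoided by any method based on matrix-vector products. It improves to a polynomial in $1/\tau$ when the solution leaves a fixed fraction of the degrees of freedom unconstrained.
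\end{abstract}

\section{Introduction}

Predictive control, resource allocation and constrained estimation lead to strongly convex programs whose feasible sets are hard to project on. Dual first order methods suit these problems, since they need only gradients, matrix-vector products and projections on a box. To run them under a time budget, one wants a bound on the number of iterations that is known in advance.

Necoara, Patrascu and Nedi\'c \cite{NPN} gave such bounds for general convex constraints and inexact inner solutions. Up to a logarithm, their estimates for the dual gradient method are $O(1/\epsilon)$ in an average of the primal iterates and $O(1/\epsilon^2)$ in the last one. For the fast gradient method they are $O(1/\sqrt\epsilon)$ and $O(1/\epsilon)$. Their experiments on random quadratic programs (QPs) show the opposite order: the last iterate is usually the better one. The iteration counts also change little with the instance and with the dimension. Worst-case theory cannot certify fast convergence here, since in high dimension $\Omega(1/\sqrt\epsilon)$ steps are necessary \cite{OX}. Linear convergence is known for affine constraints \cite{LT,NN}, but its rate involves a Hoffman constant, which the norms of the data do not control.

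Smoothed analysis \cite{ST04} replaces the worst instance by a small random perturbation of it; see \cite{CC} for a recent discussion in continuous optimization. It yields $\log(1/\epsilon)$ bounds for interior point methods on linear programs \cite{DST} and for gradient methods on matrix games \cite{AS}. An average-case bound of this type is known for a primal-dual method on linear programs \cite{X}. All these iteration bounds grow polynomially with the dimension. Dimension-free results are available for least squares and rectangular matrices \cite{BC,PMPP}, and for particular models with a centered Gaussian matrix, such as the LASSO \cite{BM}. We know of none for an arbitrary inequality constrained instance. There are two obstacles. The active constraints are selected by the noise, so their Jacobian is not a Gaussian matrix. Moreover, this Jacobian could be almost square, and then its condition number can grow with the dimension in spite of the noise.

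\medskip
\noindent\textit{Contribution.}
We overcome both obstacles and obtain the following results.

\smallskip
\noindent $(i)$ After a perturbation of relative size $\tau$, at most $(1-\delta)n$ constraints are active, where $\delta=e^{-O(1/\tau^2)}$. Whenever at most $(1-\delta)n$ are active, for any $\delta$, the dual function has quadratic growth with a constant polynomial in $\tau\delta$ (Theorems \ref{th:active} and \ref{th:growth}).

\smallskip
\noindent $(ii)$ The inexact dual gradient method, with a fixed number of warm-started inner steps, has total complexity $e^{O(1/\tau^2)}\log(1/\epsilon)$ in the primal last iterate (Theorem \ref{th:main}). The bound uses only norms of the nominal data and a Slater margin. In contrast, with exact inner solutions the primal average needs $\Omega(1/\epsilon)$ iterations whenever the optimal multiplier is nonzero.

\smallskip
\noindent $(iii)$ Every randomized method needs $e^{\Omega(1/\tau^2)}$ matrix-vector products in this model, already for QPs (Theorem \ref{th:lower}). Also, dimension-free growth fails if the constraint matrix is left unperturbed.

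\smallskip
The change of variables from the data to the solution follows Spielman and Teng \cite{ST03} (see also \cite{AS}), and we write it in Robinson's normal map coordinates \cite{Rob}. The passage from nearly active constraints and restricted invertibility to a growth bound is modeled on \cite{BM}. The main new steps are a double counting argument for the number of active constraints, and a way to control the selection bias by resampling few rows at a time.

\medskip
\noindent\textit{Content.}
Section \ref{sec:problem} describes the model and computes the law of the optimal primal-dual pair. Section \ref{sec:growth} proves the growth bound, and Section \ref{sec:method} turns it into a complexity certificate. Section \ref{sec:qp} treats QPs and the lower bounds.

\medskip
\noindent\textit{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms. For a closed convex set $B$, the projection, normal cone and support function are $\Pi_B$, $\mathcal N_B$ and $h_B$, and $[\cdot]_+$ is the positive part. The rows of a matrix $K$ with indices in $S$ form $K_S$. Empty determinants equal one. The standard normal density, in any dimension, is $\varphi$. Each occurrence of $C$ denotes a positive absolute constant, not always the same one.

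\section{Problem formulation}\label{sec:problem}

We start from an arbitrary \emph{nominal} problem
\[
\min_{u\in\bar U}\ \bar f(u)\qquad\text{s.t.}\quad \bar g(u)\le0,
\]
where $\bar g:\R^n\to\R^p$ and $\bar U$ is a product of closed intervals, bounded or not. Fix $\tau\in(0,1]$ and put $\rho=\tau/\sqrt n$. Let $W\in\R^{p\times n}$, $b\in\R^p$ and $a,b'\in\R^n$ have independent standard normal entries. The problem to be solved is
\begin{equation}\label{eq:P}
f^*=\min_{u\in U}\ f(u)\qquad\text{s.t.}\quad g(u)\le0,
\end{equation}
where
\[
f(u)=\bar f(u)+\rho\ip au,\qquad g(u)=\bar g(u)+\rho(Wu+b),\qquad U=\bar U-\rho b'.
\]
When $p=O(n)$, each of the four perturbations has norm $O(\tau)$. We measure the nominal data by one constant $M\ge2$.

\begin{assumption}\label{as:data}
(a) The functions $\bar f$ and $\bar g_i$ are convex and twice continuously differentiable on $\R^n$. For all $u\in\R^n$ and $x\in\R^p_+$,
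\[
M^{-1}I\preceq\nabla^2\bar f(u)\preceq MI,\qquad \textstyle\sum_i x_i\nabla^2\bar g_i(u)\preceq M\norm xI.
\]
(b) The Jacobian satisfies $\norm{\nabla\bar g(u)}\le M$ whenever $\operatorname{dist}(u,\bar U)\le2$.

\noindent(c) We have $1\le p\le Mn$, and each side of $\bar U$ has length at least $\rho$.
\end{assumption}

The next assumption serves only to show that a solution exists and to bound it.

\begin{assumption}\label{as:slater}
There is a point $\bar u$ with $\norm{\bar u}\le M$ and $\norm{\nabla\bar f(\bar u)}\le M$ that satisfies every nominal constraint, including the bounds, with slack at least $\gamma=1/(M\sqrt n)$.
\end{assumption}

A QP whose individual variables and slacks are of order one takes this form after $u$ and $g$ are divided by $\sqrt n$ and $f$ by $n$. The nominal constraints may be repeated or linearly dependent. We use the accuracy criterion of \cite{NPN}.

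\begin{definition}
A point $u\in U$ is $\epsilon$-optimal if $|f(u)-f^*|\le\epsilon$ and $\norm{[g(u)]_+}\le\epsilon$.
\end{definition}

For $x\in\R^p_+$ let $\cL(u,x)=f(u)+\ip x{g(u)}$, let $u(x)$ minimize $\cL(\cdot,x)$ on $U$, and let $d(x)=\cL(u(x),x)$. In the analysis we treat the bounds as further constraints. Put $N=p+n$, $\xi=(b,b')$ and
\[
r(u)=\begin{pmatrix}g(u)\\u+\rho b'\end{pmatrix},\qquad
K(u)=\begin{pmatrix}\nabla\bar g(u)+\rho W\\ I\end{pmatrix},\qquad
B=(-\infty,0]^p\times\bar U=\prod_{i=1}^NB_i .
\]
A \emph{KKT pair} $(u^*,y^*)$, with $y^*=(x^*,\nu^*)\in\R^p\times\R^n$, is a solution of
\[
r(u^*)\in B,\qquad y^*\in\mathcal N_B(r(u^*)),\qquad \nabla f(u^*)+K(u^*)^Ty^*=0.
\]
The \emph{slack} of constraint $i$ is $s_i=\operatorname{dist}(r_i(u^*),\partial B_i)\in[0,\infty]$, and the constraint is \emph{active} if $s_i=0$.

Let $\cG$ be the event that $\norm W\le2\sqrt n+\sqrt p$, $\norm b\le\sqrt n+\sqrt p$ and $\norm a,\norm{b'}\le2\sqrt n$. By Gaussian concentration \cite{V}, it has probability at least $1-4e^{-n/2}$. Its complement is included in the failure events of Theorems \ref{th:active}--\ref{th:main}. On $\cG$ we have
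\begin{equation}\label{eq:good}
\norm\xi\le2M\sqrt n,\qquad \norm{\nabla g(u)}\le3M,\qquad\norm{K(u)}\le4M\qquad\forall u\in U\cup\bar U.
\end{equation}
By \cite[Lemma 1]{NPN} and its proof, which applies equally to the spectral norm, on $\cG$ the map $u(\cdot)$ is $3M^2$-Lipschitz and $\nabla d(x)=g(u(x))$ is Lipschitz with constant $L_d=9M^3$.

For $y=(x,\nu)$ with $h_B(y)<\infty$, which forces $x\ge0$, define the full dual function
\[
D(y)=\min_{u\in\R^n}\{f(u)+\ip y{r(u)}\}-h_B(y).
\]
Then $d(x)=D(x,\nu)$ for $\nu=-\nabla_u\cL(u(x),x)$. One gradient step from any $u\in\R^n$ shows that
\begin{equation}\label{eq:D}
D(y)\le f(u)+\ip y{r(u)}-h_B(y)-\frac{\norm{\nabla f(u)+K(u)^Ty}^2}{2M(1+\norm x)}.
\end{equation}

We now express the noise through the solution. For $(u,z)\in\R^n\times\R^N$ put $y=z-\Pi_B(z)$, and define $\Psi_W(u,z)=(a,\xi)$ by
\begin{equation}\label{eq:Psi}
\rho a=-\nabla\bar f(u)-K(u)^Ty,\qquad
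\rho\xi=\Pi_B(z)-\big(\bar g(u)+\rho Wu,\ u\big).
\end{equation}
The relation $z^*=r(u^*)+y^*$ is a bijection between the KKT pairs for the noise $(W,a,\xi)$ and the solutions $(u^*,z^*)$ of $\Psi_W(u,z)=(a,\xi)$. We write
\[
S=S(z)=\{i:z_i\notin B_i\},\qquad m=n-|S|.
\]

\begin{lemma}\label{lem:law}
Under Assumption \ref{as:data}, almost surely there is at most one KKT pair, and if it exists then $S(z^*)$ is its set of active constraints. On the event that it exists, $(W,u^*,z^*)$ has the density
\begin{equation}\label{eq:law}
\pi(W,u,z)=\rho^{-(n+N)}\,\varphi(W)\,\varphi(\Psi_W(u,z))\,\Delta,\qquad\textstyle\int\pi\le1.
\end{equation}
Here $\Delta$ depends only on $(W,u,S,z_S)$ and, with $K=K(u)$,
\begin{equation}\label{eq:Delta}
M^{-m}\det(K_SK_S^T)\le\Delta\le\big(M(1+\norm y)\big)^m\det(K_SK_S^T).
\end{equation}
\end{lemma}

\begin{proof}
Fix $W$. The map $\Psi_W$ is locally Lipschitz. It is continuously differentiable off the hyperplanes $z_i\in\partial B_i$, whose image is a null set. Off these hyperplanes, $S$ is the active set. Let $Q=\nabla^2\bar f(u)+\sum_{i\le p}y_i\nabla^2\bar g_i(u)$. In the variables $(u,z_S,z_{S^c})$,
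\[
\rho\,\Psi_W'=\begin{pmatrix}-Q&-K_S^T&0\\-K_S&0&0\\-K_{S^c}&0&I\end{pmatrix}.
\]
Let $\Delta$ be the modulus of the determinant of this matrix. It vanishes if the rows of $K_S$ are dependent. Otherwise, rotating $u$ so that $K_S$ becomes a square block followed by zeros gives $\Delta=\det(K_SK_S^T)\det(Z^TQZ)$, where the $m$ columns of $Z$ are an orthonormal basis of $\ker K_S$. Since $M^{-1}I\preceq Q\preceq M(1+\norm y)I$, we get \eqref{eq:Delta}.

The area formula \cite{EG} states that, for measurable $F\ge0$,
\[
\int\sum_{(u,z)\in\Psi_W^{-1}(\zeta)}F(u,z)\,d\zeta=\int F\,|\det\Psi_W'|\,du\,dz .
\]
In particular, almost every fiber meets each ball in a finite set. The fibers are convex, because $u^*$ is unique and its multipliers form a convex set. Hence almost every fiber has at most one point. Including the factor $\varphi(\Psi_W)$ in $F$ now gives \eqref{eq:law}.
\end{proof}

\section{Quadratic growth of the dual function}\label{sec:growth}

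\subsection{The number of active constraints}

We first show that the solution keeps a positive fraction of the degrees of freedom. If almost $n$ constraints are active, there are many ways to release a few of them. The ways to undo such a move have small total weight under \eqref{eq:law}, because they are counted by the minors of a matrix of low rank.

\begin{theorem}\label{th:active}
Let Assumption \ref{as:data} hold, let $R\ge M$ and $R_1\ge1$, and put
\[
\delta_0=R^{-1}\exp(-CM^2R_1^2/\tau^2).
\]
With probability at least $1-7e^{-\delta_0n}$, every KKT pair with $\norm{y^*}\le R$ and $\norm{y^*}_1\le R_1\sqrt n$ has at most $(1-\delta_0)n$ active constraints.
\end{theorem}

\begin{proof}
Let $j=\lfloor\delta_0n\rfloor\le n/4$. We may assume $j\ge1$, since otherwise the claim is empty. Fix $(W,u)$, and write $K=K(u)$ and $\pi(z)=\pi(W,u,z)$. Let $E$ be the set of $z$ such that $\pi(z)>0$, the noise given by \eqref{eq:Psi} lies in $\cG$, the vector $y$ obeys both norm bounds, and $m\le j$. If $E$ is nonempty, then $\norm K\le4M$.

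Let $z\in E$. Call $i\in S$ \emph{releasable} if
\[
|y_i|\le12R_1/\sqrt n,\qquad |(Ka)_i|\le28M,\qquad|\xi_i|\le7M.
\]
By \eqref{eq:good} and Markov's inequality, each condition fails for at most $n/12$ indices. Thus at least $n/2$ indices are releasable.

Choose a set $J$ of $j$ releasable indices and a vector $t\in(0,\rho)^J$. For $i\in J$, let $z_i'$ be the point of $B_i$ at distance $t_i$ from the endpoint $\Pi_{B_i}(z_i)$. For $i\notin J$ let $z_i'=z_i$. By Assumption \ref{as:data}(c), $S(z')=S\setminus J$. In \eqref{eq:Psi}, this move adds $K_J^Ty_J/\rho$ to $a$, changes $\xi_i$ by at most one for $i\in J$, and changes nothing else. As $|y_i|/\rho\le12R_1/\tau$,
\[
\norm{\Psi_W(u,z')}^2-\norm{\Psi_W(u,z)}^2
\le j\Big(56M\frac{12R_1}\tau+16M^2\frac{144R_1^2}{\tau^2}+14M+1\Big).
\]
Let $P(z')$ be the orthogonal projector on $\ker K_{S(z')}$. Its rank is $m+j\le2j$, and
\[
\det(K_SK_S^T)=\det(K_{S\setminus J}K_{S\setminus J}^T)\,\det(K_JP(z')K_J^T).
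\]
The remaining factors in \eqref{eq:Delta} contribute at most $(2MR)^mM^{m+j}\le(2M^3R)^j$. Therefore
\begin{equation}\label{eq:switch}
\pi(z)\le\Lambda^j\det(K_JP(z')K_J^T)\,\pi(z'),\qquad\Lambda=R\exp(CM^2R_1^2/\tau^2).
\end{equation}

We integrate \eqref{eq:switch} over $z\in E$ and $t$, and sum over $J$. There are at least $(n/2j)^j$ choices of $J$ for each $z$, so the left side gives at least $(n\rho/2j)^j\int_E\pi$.

On the right side, for fixed $J$, the map $(z,t)\mapsto(z',y_J)$ is piecewise isometric. It is injective, since the sign of $y_i$ identifies the endpoint of $B_i$. The vector $y_J$ lies in a cube of volume $(24R_1/\sqrt n)^j$. For fixed $z'$, the sum of $\det(K_JP(z')K_J^T)$ over all $J$ of size $j$ is the $j$th elementary symmetric function of the eigenvalues of $KP(z')K^T$. At most $2j$ of these are nonzero, so the sum is at most $\binom{2j}j(4M)^{2j}\le(8M)^{2j}$. Altogether,
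\[
\int_E\pi(z)\,dz\le\Big(\frac{C\Lambda M^2R_1}{\tau}\cdot\frac jn\Big)^j\int\pi(z')\,dz'\le e^{-j}\int\pi(z')\,dz',
\]
if the constant in $\delta_0$ is large enough. Integrating over $(W,u)$ bounds the failure probability by $e^{-j}+4e^{-n/2}\le7e^{-\delta_0n}$.
\end{proof}

\subsection{Active and nearly active constraints}

In the next two lemmas Assumption \ref{as:data} holds, $R\ge M$, $j$ is an integer with $1\le j\le n/6$, and
\[
\beta=\frac{\tau j}{Rn}\le\frac1{12}.
\]
Each of $M$, $R$, $1/\tau$ and $n/j$ is at most $1/\beta$, and any absolute constant is at most $\beta^{-C}$.

\begin{lemma}\label{lem:slack}
Let $\theta=\beta^C$. The probability that $\cG$ occurs, a KKT pair exists, and more than $2j$ indices satisfy $0<s_i\le\theta\rho$ is at most $e^{-j}$.
\end{lemma}

\begin{proof}
On $\cG$, at most $j$ indices have $|\xi_i|>H:=2M\sqrt{n/j}$. So in the event considered, some $j$ inactive indices satisfy both $s_i\le\theta\rho$ and $|\xi_i|\le H$.

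Condition on $(W,u^*,S,z_S^*)$. By \eqref{eq:Psi} and \eqref{eq:law}, the $\xi_i$ with $i\notin S$ are independent standard normal variables conditioned on intervals $I_i$ of length at least one, and $s_i/\rho=\operatorname{dist}(\xi_i,\partial I_i)$. If $t\in I_i$ and $|t|\le H$, then $I_i$ contains an interval of length $1/(2H)$ with endpoint $t$, on which $\varphi\ge\varphi(t)/2$. So the conditional density at $t$ is at most $4H$, and each index satisfies both conditions with probability at most $8H\theta$. The union bound gives $(8H\theta\cdot eN/j)^j$, which is at most $e^{-j}$ for $\theta=\beta^C$.
\end{proof}

The determinant in \eqref{eq:law} can change probabilities by a factor exponential in $n$. We avoid paying this factor by conditioning on all but $j$ rows. The loss is then exponential only in $m$, and a small ball estimate compensates for it.

\begin{lemma}\label{lem:matrix}
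Fix $S\subseteq\{1,\dots,N\}$ with $m=n-|S|\ge6j$. Let $K=\binom GI$, where $G\in\R^{p\times n}$ has a density proportional to $\Delta(G)\psi(G)$. Suppose that $\psi$ is a Gaussian density with any mean and with covariance at least $\lambda I$, where $\lambda=\rho^2/(3R^2)$, and that
\[
M^{-m}\det(K_SK_S^T)\le\Delta(G)\le(2MR)^m\det(K_SK_S^T).
\]
Then, with probability at least $1-e^{-m}$, either $\norm K>4M$ or
\begin{equation}\label{eq:RI}
\beta^C\norm v\le\norm{K^Tv}+\frac1{\sqrt n}\sum_{i\notin S\cup T_0}|v_i|
\qquad\text{for all }v\in\R^N\text{ and all }|T_0|\le2j.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\beta^{C_1}$, where $C_1$ is a large constant chosen at the end. We first bound the probability that $\norm K\le4M$ and
\begin{equation}\label{eq:bad}
\norm{K^Tv}\le s\quad\text{for some unit vector $v$ supported on $S\cup T$, with $|T|\le3j$.}
\end{equation}
Write $v=(v',v'')\in\R^p\times\R^n$. Since $K^Tv=G^Tv'+v''$, we have $1\le(1+4M)\norm{v'}+s$, so $\norm{v'}\ge1/(10M)$. Let $J$ index the $j$ nonzero entries of $v'$ of largest modulus, or all of them if there are fewer. Then $\norm{v_J}\ge\sqrt\beta/(10M)\ge\beta^3$.

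Let $P$ be the orthogonal projector on $\ker K_{(S\cup T)\setminus J}$. Its rank is at least $m-3j\ge\ell:=\lceil m/2\rceil$, and $PK^Tv=PG_J^Tv_J$. Hence
\begin{equation}\label{eq:bad2}
\norm{G_J}\le4M\qquad\text{and}\qquad\min_{\norm w=1}\norm{PG_J^Tw}\le s':=s\beta^{-3}.
\end{equation}

There are at most $\beta^{-Cj}$ pairs $(T,J)$. Fix one, and condition on the rows of $G$ outside $J$. This fixes $P$, and $K_{S\setminus J}$ has independent rows almost surely. Let $\mathbb P_0$ be the conditional law of $G_J$ under $\psi$ alone. The lower bound $\lambda I$ on a Gaussian covariance is preserved by conditioning on coordinates and by taking marginals.

The ratio $V=\det(K_SK_S^T)/\det(K_{S\setminus J}K_{S\setminus J}^T)$ is a product of $|J\cap S|\le j$ factors. Each is the squared distance of a row from the span of the preceding rows, and this span has codimension at least $m$. Under $\mathbb P_0$, given the preceding rows, each factor therefore has mean at least $m\lambda\ge\beta^2/3$. Thus $\E_0V\ge(\beta^2/3)^j$, while $V\le(4M)^{2j}$ on the event \eqref{eq:bad2}. By the bounds on $\Delta$, the true conditional probability of \eqref{eq:bad2} exceeds its $\mathbb P_0$-probability by a factor of at most
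\[
(2M^2R)^m(48M^2/\beta^2)^j\le\beta^{-Cm}.
\]

The unit sphere of $\R^J$ has an $s'/(4M)$-net with at most $(12M/s')^j$ points. On the event \eqref{eq:bad2}, some net point $w$ has $\norm{PG_J^Tw}\le2s'$. For fixed $w$, the vector $G_J^Tw$ is Gaussian under $\mathbb P_0$, with covariance at least $\lambda I$. Its projection on an $\ell$-dimensional subspace has density at most $(2\pi\lambda)^{-\ell/2}$, and the unit ball there has volume at most $(2\pi e/\ell)^{\ell/2}$. Since $\ell\lambda\ge\beta^2/3$,
\[
\mathbb P_0\big(\norm{PG_J^Tw}\le2s'\big)\le(6s'/\beta)^\ell .
\]
Collecting the factors and using $\ell-j\ge m/3$, the probability we are estimating is at most $\beta^{-Cm}s^{m/3}$, with $C$ independent of $C_1$. This is at most $e^{-m}$ for $C_1$ large.

Now suppose that $\norm K\le4M$ and that \eqref{eq:bad} fails. Given $v$ and $T_0$, form $T$ by adding to $T_0$ the indices of the $j$ entries of $v$ of largest modulus outside $S\cup T_0$. Let $v^\circ$ be the part of $v$ outside $S\cup T$. Then
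\[
\norm{v^\circ}\le\frac1{\sqrt j}\sum_{i\notin S\cup T_0}|v_i|,\qquad s\norm{v-v^\circ}\le\norm{K^Tv}+4M\norm{v^\circ},
\]
and \eqref{eq:RI} follows.
\end{proof}

\begin{theorem}\label{th:growth}
Let Assumption \ref{as:data} hold, let $R\ge M$ and $\delta\in(0,1]$, and put $\mu=(\tau\delta/R)^C$. With probability at least $1-10e^{-\delta n/6}$, the following is true. If there is a KKT pair with $\norm{u^*},\norm{y^*}\le R$ and at most $(1-\delta)n$ active constraints, then
\begin{equation}\label{eq:growth}
f^*-d(x)\ge\mu\norm{x-x^*}^2\qquad\text{for all }x\in\R^p_+\text{ with }\norm x\le2R.
\end{equation}
\end{theorem}

\begin{proof}
Let $j=\lfloor\delta n/6\rfloor$. We may assume $j\ge1$, so that $\beta\ge\tau\delta/(12R)$. Condition on a value of $(u^*,z^*)$ that satisfies the hypotheses. By \eqref{eq:Psi} and \eqref{eq:law}, the density of $W$ is proportional to
\[
\Delta\,\exp\Big(-\tfrac12\norm W_F^2-\tfrac12\norm{W^Tx^*-a_0}^2-\tfrac12\norm{Wu^*-b_0}^2\Big)
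\]
for fixed vectors $a_0,b_0$. The inverse covariance of the Gaussian factor is at most $(1+2R^2)I\preceq3R^2I$. So Lemma \ref{lem:matrix} applies to $G=\nabla\bar g(u^*)+\rho W$.

Combine this with Lemma \ref{lem:slack}. Outside an event of probability $4e^{-n/2}+2e^{-j}\le10e^{-\delta n/6}$, the set $T_0=\{i:0<s_i\le\theta\rho\}$ has at most $2j$ elements and \eqref{eq:RI} holds for $K=K(u^*)$.

Given $x$, choose $y=(x,\nu)$ with $D(y)=d(x)$, and put $v=y-y^*$ and $\Gamma=f^*-d(x)$. For each $i$ we have $h_{B_i}(y_i)-y_ir_i(u^*)\ge s_i|y_i|$, where $y_i=0$ and the product is read as zero if $B_i=\R$. Also $y_i^*=0$ for $i\notin S$. Thus \eqref{eq:D} at $u^*$ gives
\[
\Gamma\ge\theta\rho\sum_{i\notin S\cup T_0}|v_i|+\frac{\norm{K^Tv}^2}{6MR}.
\]
By \eqref{eq:RI}, $\norm{x-x^*}\le\norm v\le\beta^{-C}(\sqrt\Gamma+\Gamma)$. This proves \eqref{eq:growth} when $\Gamma\le1$. When $\Gamma>1$, use $\norm{x-x^*}^2\le9R^2\le9R^2\Gamma$.
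\end{proof}

\subsection{Bounds on the solution and its multipliers}

For fixed $\tau$ and large $n$, the point $\bar u$ may violate a positive fraction of the perturbed constraints. The usual Slater bound on the multipliers is therefore not available, and we replace it by the following one.

\begin{lemma}\label{lem:bounds}
Let Assumptions \ref{as:data} and \ref{as:slater} hold, and let $\tau\le M^{-C}$. With probability at least $1-C\exp(-(\tau/M)^Cn)$, there is a KKT pair with
\[
\norm{u^*},\norm{y^*}\le(M/\tau)^C,\qquad\norm{y^*}_1\le12M^4\sqrt n.
\]
\end{lemma}

\begin{proof}
We may assume $n\ge6$. Apply Lemma \ref{lem:matrix} to $K=K(\bar u)$, with $S=T_0=\emptyset$, $\Delta=1$, $R=M$ and $j=\lfloor n/6\rfloor$. On $\cG$, outside an event of probability $e^{-n}$,
\begin{equation}\label{eq:RI0}
s\norm y\le\norm{K^Ty}+\norm y_1/\sqrt n\quad\forall y,\qquad\text{where } s=(\tau/M)^C\le1/4.
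\end{equation}

We have $r(\bar u)=(\bar g(\bar u),\bar u)+\rho\zeta$, where $\zeta=(W\bar u+b,b')$ has independent centered normal entries of variance at most $2M^2$. Let $\eta$ be the Euclidean norm of the vector with entries $[\rho|\zeta_i|-\gamma/2]_+$. By Assumption \ref{as:slater},
\[
\ip y{r(\bar u)}-h_B(y)\le-\tfrac\gamma2\norm y_1+\eta\norm y .
\]
A standard normal $Z$ satisfies $\E[|Z|-t]_+^2\le e^{-t^2/2}$ for $t\ge0$. Hence $\E\eta^2\le4M^3\tau^2\exp(-1/(16M^4\tau^2))$, and $\E\eta\le s^2/(8M)$ if the constant in $\tau\le M^{-C}$ is large. Moreover, $\eta$ is a $\sqrt2M\rho$-Lipschitz function of a standard normal vector. So $\eta\le s^2/(4M)$ outside an event of probability $\exp(-s^4n/(256M^4))$.

In \eqref{eq:D} at $\bar u$, use $\norm w^2/(2L)\ge t\norm w-Lt^2/2$ with $L=M(1+\norm y)$ and $t=s/M$. Since $\norm{\nabla f(\bar u)}\le2M$ and $t\le1/(4M)$, inequality \eqref{eq:RI0} gives
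\begin{align*}
D(y)&\le f(\bar u)-\frac{\norm y_1}{2M\sqrt n}+\eta\norm y-t\norm{K^Ty}+2Mt+\frac{Mt^2}2(1+\norm y)\\
&\le f(\bar u)+1-\frac{\norm y_1}{4M\sqrt n}-\frac{s^2}{4M}\norm y .
\end{align*}
Strong convexity gives $D(0)\ge f(\bar u)-2M^3$. Thus the upper semicontinuous function $D$ has a maximizer $y^*$, with $\norm{y^*}_1\le12M^4\sqrt n$ and $\norm{y^*}\le12M^4/s^2$.

Let $u^*$ be the minimizer in the definition of $D(y^*)$. By Danskin's theorem, optimality of $y^*$ means $r(u^*)\in\partial h_B(y^*)$, so $(u^*,y^*)$ is a KKT pair. Finally, $f(u^*)=D(y^*)\le f(\bar u)+1$ and strong convexity give $\norm{u^*-\bar u}\le5M^2$.
\end{proof}

\section{Inexact dual gradient method}\label{sec:method}

We use the dual update of the scheme IDGM of \cite{NPN}. The inner problem is solved by a fixed number of warm-started projected gradient steps. Given $R\ge M$ and $\mu\in(0,1]$, put
\[
\omega=\frac{\mu}{8L_d},\qquad N_{\rm in}=\big\lceil3M^2R\log(4/\omega)\big\rceil .
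\]

\medskip
\noindent\textbf{Algorithm IDGM}
\smallskip\hrule\smallskip
\noindent Set $x^0=0$ and $u^{-1}=\Pi_U(0)$. For $k\ge0$:

\noindent 1. Obtain $u^k$ from $u^{-1+k}$ by $N_{\rm in}$ steps $u\leftarrow\Pi_U\big(u-\frac1{3MR}\nabla_u\cL(u,x^k)\big)$.

\noindent 2. Set $x^{k+1}=\big[x^k+\frac1{2L_d}g(u^k)\big]_+$.
\smallskip\hrule

\subsection{Computational complexity in the primal last iterate}

By total complexity we mean the number of projections on $U$ and evaluations of $\nabla_u\cL$ and $g$. The following is our main result.

\begin{theorem}\label{th:main}
Under Assumption \ref{as:data}, the following assertions hold.

\smallskip
\noindent$(i)$ Let Assumption \ref{as:slater} hold and $\tau\le M^{-C}$. Run IDGM with $R=(M/\tau)^C$ and $\mu=\exp(-CM^{10}/\tau^2)$. With probability at least $1-Ce^{-\mu n}$, problem \eqref{eq:P} is feasible and, for every $\epsilon\in(0,1/2]$, the last iterate $u^k$ is $\epsilon$-optimal once the total complexity reaches
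\[
\exp\big(CM^{10}/\tau^2\big)\,\log(1/\epsilon).
\]

\noindent$(ii)$ Let $\tau,\delta\in(0,1]$ and $R\ge M$ be arbitrary, and run IDGM with $\mu=(\tau\delta/R)^C$. With probability at least $1-10e^{-\delta n/6}$, if there is a KKT pair with $\norm{u^*},\norm{y^*}\le R$ and at most $(1-\delta)n$ active constraints, then the same conclusion holds with total complexity
\[
\big(R/(\tau\delta)\big)^C\log(1/\epsilon).
\]
\end{theorem}

\begin{proof}
We begin with $(ii)$. By Theorem \ref{th:growth}, we may assume that $\cG$ and \eqref{eq:growth} hold. For $x\ge0$ with $\norm{x-x^*}\le R$, let $x^+=[x+\nabla d(x)/(2L_d)]_+$. The standard projected gradient inequality \cite[Theorem 10.16]{B} reads
\[
0\le f^*-d(x^+)\le L_d\big(\norm{x-x^*}^2-\norm{x^+-x^*}^2\big).
\]
In particular $\norm{x^+}\le2R$, so \eqref{eq:growth} gives
\[
\norm{x^+-x^*}\le(1+\mu/L_d)^{-1/2}\norm{x-x^*}\le(1-2\omega)\norm{x-x^*}.
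\]
For such $x$, each inner step contracts the distance to $u(x)$ by the factor $1-1/(3M^2R)$. Hence $N_{\rm in}$ steps contract it by the factor $\omega/4$.

Let $X_k=\norm{x^k-x^*}$ and $E_k=\norm{u^k-u(x^k)}/(3M^2)$. We prove by induction that
\begin{equation}\label{eq:ind}
X_k\le R(1-\omega)^k,\qquad E_k\le\omega R(1-\omega)^k .
\end{equation}
For $k=0$, this follows from $\norm{u^{-1}-u(0)}\le\norm{u^{-1}-u^*}+\norm{u^*-u(0)}\le R+3M^2R$. Assume it for $k$. Since $g$ is $3M$-Lipschitz on $U$,
\[
X_{k+1}\le(1-2\omega)X_k+\tfrac12E_k\le R(1-\omega)^{k+1}.
\]
The warm start and the Lipschitz continuity of $u(\cdot)$ then give
\[
E_{k+1}\le\tfrac\omega4(E_k+X_k+X_{k+1})\le\tfrac34\omega R(1-\omega)^k\le\omega R(1-\omega)^{k+1}.
\]

By \eqref{eq:ind}, $\norm{u^k-u^*}\le6M^2R(1-\omega)^k$. Since $\norm{\nabla f(u^*)}=\norm{K(u^*)^Ty^*}\le4MR$, we have
\[
\norm{[g(u^k)]_+}\le3M\norm{u^k-u^*},\qquad|f(u^k)-f^*|\le4MR\norm{u^k-u^*}+\tfrac M2\norm{u^k-u^*}^2 .
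\]
Both errors are at most $\epsilon$ for $k\ge\omega^{-1}\log(R^C/\epsilon)$. Each outer iteration has complexity $O(N_{\rm in})$, which proves $(ii)$.

For $(i)$, Lemma \ref{lem:bounds} provides a KKT pair with the bounds $R=(M/\tau)^C$ and $R_1=12M^4$. By Theorem \ref{th:active}, it has at most $(1-\delta)n$ active constraints, where $\delta=\exp(-CM^{10}/\tau^2)$. Apply $(ii)$ and add the three failure probabilities.
\end{proof}

As usual in smoothed analysis, the certificate concerns the perturbed problem. We have not optimized the absolute constants, and the probability bound in $(i)$ is informative only when $n$ is large in terms of $M$ and $\tau$.

\subsection{Computational complexity in the primal average iterate}

The average $\hat u^k=\frac1{k+1}\sum_{i=0}^ku^i$ does not share this rate, even with exact inner solutions $u^i=u(x^i)$. To see this, we keep a term that is discarded in the proof of \cite[Theorem 3]{NPN}. The dual update and the descent lemma give
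\[
L_d\big(\norm{x^{i+1}}^2-\norm{x^i}^2\big)=\ip{g(u^i)}{x^{i+1}}-L_d\norm{x^{i+1}-x^i}^2\le d(x^{i+1})-f(u^i)\le f^*-f(u^i).
\]
Summing and using the convexity of $f$, we obtain
\[
f^*-f(\hat u^k)\ge\frac{L_d\norm{x^{k+1}}^2}{k+1}.
\]
In the setting of Theorem \ref{th:main} we have $x^k\to x^*$. So, unless $x^*=0$, the average needs $\Omega(1/\epsilon)$ iterations, while the last iterate needs $O(\log(1/\epsilon))$.

\section{Quadratic programs}\label{sec:qp}

Let now $\bar f$ be quadratic and $\bar g$ affine with matrix $\bar G$, and put $G=\bar G+\rho W$. This is the type of problem handled by the solver DuQuad of \cite{NPN}. An outer iteration of IDGM uses one product with $G$ and one with $G^T$, and an inner step costs $O(n^2)$ operations. For fixed $M$ and $\tau$, Theorem \ref{th:main} therefore gives
\[
O\big((n^2+np)\log(1/\epsilon)\big)
\]
arithmetic operations, with no linear system to solve.

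\subsection{Random QPs}

Taking $\bar G=0$ and $\tau=1$ gives QPs with a centered Gaussian constraint matrix and an arbitrary well-conditioned Hessian. Assumption \ref{as:slater} is not needed for the following conclusion. If $\norm{u^*},\norm{y^*}\le R$, then $\norm{y^*}_1\le MR\sqrt n$, so Theorem \ref{th:active} supplies the number $\delta$ required in Theorem \ref{th:main}$(ii)$. Outside an event of probability $e^{-\Omega(n)}$, all such instances are solved at one linear rate, which depends only on $M$ and $R$. This agrees with the weak dependence on the instance and on the dimension reported in \cite{NPN}.

\subsection{Lower bounds}

We first observe that the noise in the matrix is needed. Let $\mathbf 1$ be the all-ones vector, and take
\[
\bar f(u)=\tfrac12\norm u^2-\ip{\mathbf 1}u/\sqrt n,\qquad\bar g(u)=(u,u),\qquad\bar U=\R^n .
\]
Both assumptions hold with $M=2$. Set $W=0$, keep the other perturbations, and let $\tau\le1/8$. With probability tending to one, some $i\le n$ has $|a_i|,|b_i|\le1$ and $|b_i-b_{n+i}|\le(\log n)/n$. The active one of the constraints $i$ and $n+i$ has a multiplier $t\ge1/(2\sqrt n)$. Moving it to the other constraint changes $x^*$ by $\sqrt2\,t$ in norm and lowers $d$ by $t\rho|b_i-b_{n+i}|$. So \eqref{eq:growth} can hold only with $\mu\le\tau(\log n)/n$.

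Next we show that the exponential dependence on $1/\tau^2$ is a property of the problem class. We use the following weak form of the nearly linear lower bound of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}.

\begin{quote}
There is an absolute constant $q\ge1$ such that the following holds for all large $\ell$. Suppose that a randomized algorithm, for every symmetric $A\in\R^{\ell\times\ell}$ with $\ell^{-q}I\preceq A\preceq I$ and every unit vector $v$, finds with probability at least $2/3$ a point within $\ell^{-q}$ of $A^{-1}v$. If it accesses $A$ only through matrix-vector products, then it uses at least $\sqrt\ell$ of them in the worst case.
\end{quote}

\begin{theorem}\label{th:lower}
Let $\tau\le1/C$ and $\epsilon\le e^{-1/\tau^2}$, and let $n$ be large in terms of $\tau$. Consider a randomized method that knows all the perturbed data except $G$, and makes at most $k$ products with $G$ or $G^T$. Suppose that, for every nominal QP satisfying Assumptions \ref{as:data} and \ref{as:slater} with $M=3$, it returns an $\epsilon$-optimal point of \eqref{eq:P} with probability at least $3/4$. Then $k\ge\exp(1/(C\tau^2))$.
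\end{theorem}

\begin{proof}
Put $\alpha=e^{-1/(32\tau^2)}$ and $\ell=\lfloor\alpha^{-1/(10q)}\rfloor$. Given $A$ and $v$ as above, write $u=(u',u'')\in\R^\ell\times\R^{n-\ell}$ and take
\[
\bar f(u)=\tfrac12\norm u^2+\frac{\ip{\mathbf 1}{u''}}{\sqrt n},\qquad
\bar g(u)=\begin{pmatrix}Au'-\alpha v\\ \alpha v-Au'\end{pmatrix}-n^{-1/4}\mathbf 1,\qquad
\bar U=\R^\ell\times\R_+^{n-\ell}.
\]
The assumptions hold with $\bar u=(\alpha A^{-1}v,\mathbf 1/\sqrt n)$. We draw the noise ourselves and run the method. Each product with $G$ or $G^T$ costs one product with $A$. All estimates below hold with probability tending to one as $n\to\infty$, uniformly in $A$ and $v$.

Let $u_\circ$ minimize $f$ on $U$. It is independent of $(W,b)$ and has norm at most $5$. The point $(\alpha A^{-1}v,u_\circ'')$ is feasible, because the noise in each of the $2\ell$ constraints is of order $n^{-1/2}$ there. Hence $f^*-f(u_\circ)\le\frac12\alpha^2\ell^{2q}+o(1)$. An $\epsilon$-optimal point $\hat u=u_\circ+h$ therefore satisfies
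\[
\tfrac12\norm h^2+\sum_i\partial_if(u_\circ)h_i\le\Gamma:=\alpha^2\ell^{2q},
\]
and every term on the left is nonnegative.

Fix a row $w$ of $W$. Let $H$ be the set of indices $i$ with $i\le\ell$, or $\tau|a_i-b_i'|>1/2$, or $\tau|w_i|>1$. For $i\notin H$, coordinate $i$ of $u_\circ$ is at its bound and $\partial_if(u_\circ)=(1+\tau a_i-\tau b_i')/\sqrt n\ge1/(2\sqrt n)$. Thus $\sum_{i\notin H}|h_i|\le2\Gamma\sqrt n$. The law of large numbers and the Gaussian tail bound give $\norm{w_H}^2\le C\alpha^2n$. Consequently,
\[
\rho|\ip wh|\le\rho\norm{w_H}\sqrt{2\Gamma}+\frac\rho\tau\sum_{i\notin H}|h_i|\le C\alpha\sqrt\Gamma+2\Gamma\le C\Gamma .
\]
Since $\rho(Wu_\circ+b)=o(1)$ and $\epsilon\le\Gamma$, every entry of $A\hat u'-\alpha v$ is at most $C\Gamma$ in modulus. So
\[
\norm{\hat u'/\alpha-A^{-1}v}\le C\alpha\,\ell^{3q+1/2}\le\ell^{-q}.
\]
For large $n$ we have solved the linear system with probability at least $2/3$. Hence $k\ge\sqrt\ell\ge\exp(1/(C\tau^2))$.
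\end{proof}

Theorems \ref{th:main} and \ref{th:lower} together show that, for fixed $M\ge3$ and small $\tau$, the best dimension-free factor in front of $\log(1/\epsilon)$ is $\exp(\Theta(1/\tau^2))$. The dual gradient method attains it in its last iterate, and acceleration can improve only the constant in the exponent.

\end{document}
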